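# Which priors preserve the dependence pattern between Bayesian neural network units?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under elliptical weight priors, two hidden units of a finite-width Bayesian neural network are positively dependent in the quadrants where their signs agree and negatively dependent in the other two, for every architecture and activation function. We study how far this rule extends among symmetric i.i.d. priors. It can hold in this generality only if the prior is sub-Gaussian or has the tails of a stable law. In particular, three-layer networks violate it for the Laplace prior and for Student priors with more than $4/3$ degrees of freedom. The obstruction is sharp near the stable laws. The rule survives small additive perturbations of the Gaussian prior exactly when they are sub-Gaussian, and around an $\alpha$-stable prior the critical perturbation exponent is $3\alpha/2$.

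## 1 Introduction

A Bayesian neural network maps a deterministic input $\boldsymbol h^{(0)}$ to pre-activations and post-activations

$$\boldsymbol g^{(\ell)}=\boldsymbol W^{(\ell)\top}\boldsymbol h^{(\ell-1)},\qquad \boldsymbol h^{(\ell)}=\phi(\boldsymbol g^{(\ell)})\in\mathbb R^{H_\ell},\tag{1}$$

where $H_\ell$ is the width of layer $\ell$ and the activation function $\phi$ acts coordinatewise. Throughout, the weights are independent copies of a symmetric random variable $W$ without atoms, called the *prior*.

As the widths grow, Gaussian priors lead to Gaussian processes and stable priors to stable processes (Neal, 1996; Favaro et al., 2020). At finite width, units of the same layer are in general dependent (Long and Sedghi, 2019; Vladimirova et al., 2019). Expansions in the inverse width describe this dependence approximately (Yaida, 2020; Nica and Ortmann, 2026). Vladimirova, Arbel and Girard (2021) found its exact sign in each quadrant for elliptical weight vectors, with no condition on width, depth or activation. However, the only elliptical vectors with two or more i.i.d. entries are Gaussian. Their theorem therefore leaves open the Laplace, Student and mixture priors used in practice (Blundell et al., 2015; Fortuin et al., 2022).

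In this note, we construct networks that limit any extension of that theorem, and we prove matching positive results. Section 2 contains the statements and Section 3 applies them to common priors. Proofs are in Appendix A.

## 2 Dependence properties

For distinct pre-activations $g^{(\ell)},\tilde g^{(\ell)}$ of layer $\ell$, let

$$\Delta^{(\ell)}(z_1,z_2)=\mathbb P(g^{(\ell)}\ge z_1,\tilde g^{(\ell)}\ge z_2)-\mathbb P(g^{(\ell)}\ge z_1)\,\mathbb P(\tilde g^{(\ell)}\ge z_2).\tag{2}$$

The *sign rule* of Vladimirova et al. (2021) is

$$z_1z_2\,\Delta^{(\ell)}(z_1,z_2)\ge0\quad\text{for all }z_1,z_2.\tag{3}$$

We call a prior *sign-preserving* if (3) holds at every layer, for all inputs, widths and measurable activation functions.

For $z>0$, put $\xi_z(\boldsymbol x)=\mathbb P(|\sum_iW_ix_i|\ge z)$. Conditioning on the previous layer as in their proof, and using symmetry, gives for $z_1z_2\neq0$

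$$\Delta^{(\ell)}(z_1,z_2)=\tfrac14\operatorname{sgn}(z_1z_2)\operatorname{Cov}\big[\xi_{|z_1|}(\boldsymbol h^{(\ell-1)}),\,\xi_{|z_2|}(\boldsymbol h^{(\ell-1)})\big].\tag{4}$$

Thus (3) says that $|g^{(\ell)}|$ and $|\tilde g^{(\ell)}|$ are positively quadrant dependent (Lehmann, 1966). The first theorem shows that this strongly constrains the prior.

**Theorem 2.1 (Obstruction).** *Suppose that (3) holds at layer 3 of every network with a scalar input, equal widths $H_1=H_2$, and a bounded, strictly increasing $C^\infty$ activation function. Then one of the following holds.*

*(i) The variance $\sigma^2=\mathbb EW^2$ is finite, and $\mathbb P(|W|\ge t)\le12\,e^{-t^2/(12\sigma^2)}$ for all $t>0$.*

*(ii) For some $\alpha\in(0,2)$ and $c,c'>0$, we have $\mathbb P(|W|\ge t)\sim c't^{-\alpha}$ as $t\to\infty$, and*

$$1-\mathbb E\cos(sW)=c|s|^\alpha+r(s),\qquad r(s)=o(|s|^\alpha),\qquad\liminf_{s\to0}\frac{|r(s)|}{|s|^{3\alpha/2}}<\infty .$$

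One might expect a better construction to leave only the stable laws. The next two theorems show that it cannot. From now on, $Z$ is a standard Gaussian variable independent of everything else.

**Theorem 2.2 (Gaussian perturbations).** *There is an absolute constant $\varepsilon_0>0$ such that $Z+\varepsilon U$ is sign-preserving whenever $0\le\varepsilon\le\varepsilon_0$ and $U$ is symmetric with $\mathbb Ee^{U^2}\le2$.*

**Theorem 2.3 (Stable perturbations).** *Let $0<\alpha<2$ and $\beta>\alpha$. For all sufficiently small $\varepsilon>0$, the function $\exp(-|s|^\alpha-\varepsilon|s|^\beta)$ is the characteristic function of a prior. This prior is sign-preserving if and only if $\beta\ge3\alpha/2$.*

**Remark 2.1.** The argument of Vladimirova et al. (2021) works for an arbitrary law of $\boldsymbol h^{(\ell-1)}$. No argument with that feature can reach a non-stable prior. Indeed, let $\boldsymbol h^{(\ell-1)}$ be uniform on the two points $(1,\dots,1)$ and $(t,0,\dots,0)$. By (4), the rule makes $|W_1+\dots+W_H|$ and $t|W|$ stochastically comparable for each $t>0$. The two possible orderings define nonempty closed subsets of $(0,\infty)$ that cover it. They must intersect, so $W$ is stable. Our positive results instead use the fact that the units of a layer are conditionally i.i.d.

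### 2.1 Corollaries

Call $U$ sub-Gaussian if $\mathbb Ee^{cU^2}<\infty$ for some $c>0$. The two sides together identify all directions in which the Gaussian prior can be perturbed, with no moment assumption.

**Corollary 2.1.** *Let $U$ be any symmetric random variable. Then $Z+\varepsilon U$ is sign-preserving for all sufficiently small $\varepsilon>0$ if and only if $U$ is sub-Gaussian.*

## 3 Examples

We say that a prior *fails* if some network of the kind described in Theorem 2.1 violates (3).

The Laplace and logistic priors fail, as do all densities proportional to $e^{-|w|^p}$ with $0<p<2$. They have finite variance and are not sub-Gaussian. Every symmetric law on the line is elliptical, so the hypothesis of Vladimirova et al. (2021) must concern the whole weight vector, as it does in their proof. Ellipticity of each entry is not enough.

Student priors with $\nu\ge2$ degrees of freedom satisfy neither (i) nor (ii). For $\nu<2$, the Bessel series of the characteristic function gives $\alpha=\nu$ and $r(s)\sim-\nu s^2/(4-2\nu)$. Hence every Student prior with $\nu>4/3$ fails.

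Gaussian scale mixtures $\sqrt T Z$ fall on both sides. They are sign-preserving if $1\le T\le1+3\varepsilon_0^2/8$, by Theorem 2.2 and the identity $\mathbb Ee^{3Z^2/8}=2$. The mixture $0.99\,\mathcal N(0,1)+0.01\,\mathcal N(0,7)$ fails, because its larger variance exceeds $6\sigma^2=6.36$.

## 4 Discussion

A theorem valid for all activations can go beyond elliptical and stable priors, but it must exclude many of the usual heavy-tailed ones.

**Scale and shape.** The exponent $3\alpha/2$ has a simple interpretation. If about $n$ units carry the signal, their number has relative fluctuations of order $n^{-1/2}$. This rescales the next layer and creates positive dependence between magnitudes. The perturbation changes the shape of the next layer's distribution by about $\varepsilon n^{1-\beta/\alpha}$, which can create negative dependence. The two effects balance at $\beta=3\alpha/2$.

**Limitations.** The activations in our counterexamples are smoothed staircases that depend on the prior and the width. Theorem 2.1 makes no claim about a fixed activation such as ReLU. The constants $12$ and $\varepsilon_0$ are not optimized. We do not classify all sign-preserving priors: the uniform prior, for instance, remains undecided.

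## References

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Blumenthal, R. M. and Getoor, R. K. (1960). Some theorems on stable processes. *Trans. Amer. Math. Soc.*, 95.

Blundell, C., Cornebise, J., Kavukcuoglu, K., and Wierstra, D. (2015). Weight uncertainty in neural networks. *ICML*.

Favaro, S., Fortini, S., and Peluchetti, S. (2020). Stable behaviour of infinitely wide deep neural networks. *AISTATS*.

Fortuin, V., et al. (2022). Bayesian neural network priors revisited. *ICLR*.

Lehmann, E. L. (1966). Some concepts of dependence. *Ann. Math. Statist.*, 37.

Long, P. M. and Sedghi, H. (2019). On the effect of the activation function on the distribution of hidden nodes in a deep network. arXiv:1901.02104.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, 109, 517–522.

Neal, R. M. (1996). *Bayesian Learning for Neural Networks*. Springer.

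Nica, M. and Ortmann, J. (2026). Para-Gaussian approximations of random deep neural networks. arXiv:2610.37388.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16.

Vladimirova, M., Arbel, J., and Girard, S. (2021). Dependence between Bayesian neural network units. arXiv:2111.14397.

Vladimirova, M., Verbeek, J., Mesejo, P., and Arbel, J. (2019). Understanding priors in Bayesian neural networks at the unit level. *ICML*.

Yaida, S. (2020). Non-Gaussian processes and neural networks at finite widths. arXiv:1910.00019.

## A Bayesian neural network properties

The positive constants $c,C$ may change from line to line and never depend on the widths. We write $a\asymp b$ for $cb\le a\le Cb$, and $\mathbf 1=(1,\dots,1)$.

### A.1 Obstruction

Let $\mathcal F$ be the set of bounded continuous even functions that are nondecreasing on $[0,\infty)$. Write $\bar f(\boldsymbol x)=\mathbb Ef(\sum_iW_ix_i)$. The following lemma contains the network construction.

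**Lemma A.1.** *Assume the hypothesis of Theorem 2.1. Let $0<u<v$ and $q_0,q\in[0,1/2]$. Let $X_1,\dots,X_H$ be i.i.d., equal to $0,u,v$ with probabilities $q_0,\,1-q_0-q,\,q$. Then for all $f,k\in\mathcal F$,*

$$\mathbb E\big[(\bar f(\boldsymbol X)-\bar f(u\mathbf 1))(\bar k(\boldsymbol X)-\bar k(u\mathbf 1))\big]\ge0.\tag{5}$$

*Proof.* Each element of $\mathcal F$ is a constant plus a positive mixture of indicators $\mathbb I[|t|\ge z]$. By (4), the hypothesis gives $\operatorname{Cov}[\bar f(\boldsymbol h^{(2)}),\bar k(\boldsymbol h^{(2)})]\ge0$ when $H_1=H_2=H$.

This extends to nondecreasing step activations with finitely many jumps, none at $0$. To see this, convolve with a Gaussian of vanishing variance and note that the pre-activations almost surely avoid the jumps.

By continuity, assume $q_0,q\in(0,1/2)$. Let $p\in(0,1/2)$, and choose $w_0,w,w_p>0$ that $W$ exceeds with probabilities $q_0,q,p$. For large $M$, take the input $M^2/w_p$ and

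$$\phi(t)=\begin{cases}0,&t<-Mw_0,\\ u,&-Mw_0\le t<Mw,\\ v,&Mw\le t<M^2,\\ M,&t\ge M^2.\end{cases}$$

As $M\to\infty$, we have $h^{(1)}_i/M\to B_i:=\mathbb I[W_i^{(1)}\ge w_p]$ and $g_j^{(2)}/M\to G_j:=\sum_iB_iW^{(2)}_{ij}$. So $h_j^{(2)}$ tends almost surely to $0$, $u$ or $v$, according as $G_j<-w_0$, $-w_0<G_j<w$ or $G_j>w$.

The limiting layer equals $u\mathbf 1$ if $\sum B_i=0$, and has the law of $\boldsymbol X$ given $\sum B_i=1$. The limiting covariance is therefore $Hp$ times the left side of (5), plus $O(p^2)$ for fixed $H$. Let $p\to0$. ∎

**Proof of Theorem 2.1.** Put $\psi(s)=1-\mathbb E\cos(sW)$, $f(t)=1-e^{-t^2/2}$ and $Q(x)=\mathbb Ef(xW)=\mathbb E\psi(xZ)$.

*Step 1: $Q$ is asymptotic to a power.* We have $\bar f(\boldsymbol x)=1-\mathbb E\prod_i(1-\psi(x_iZ))$. For $a_i\in[0,2]$, telescoping gives $|1-\prod(1-a_i)-\sum a_i|\le\sum_{i<j}a_ia_j$. Also $\psi(xZ)\le C(1+Z^2)Q(x)$, because $1-\cos(ab)\le C(1+a^2)f(b)$. Hence

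$$\Big|\bar f(\boldsymbol x)-\sum_iQ(x_i)\Big|\le C\Big(\sum_iQ(x_i)\Big)^2.\tag{6}$$

Let $\rho=Q(ux)/Q(x)$ and $\rho'=Q(ux')/Q(x')$. We claim that $\rho'/\rho\to1$ as $x,x'\downarrow0$, uniformly in $u\in(0,1)$. Otherwise, after possibly exchanging $x$ and $x'$, we have $\rho'\le(1-\eta)\rho$ along a sequence, for a fixed $\eta>0$. Fix $m>0$ with $m+1-m^2\eta^2/16\le-1$. In Lemma A.1 take

$$v=1,\qquad q=(\rho+\rho')/4,\qquad q_0=1/2-q,\qquad H=\lceil m/\rho\rceil .$$

Let $\Lambda=\sum_i[Q(xX_i)-Q(xu)]/Q(x)$, and define $\Lambda'$ likewise with $x'$. Their summands have means $-(\rho-\rho')/4$ and $(\rho-\rho')/4$, and second moments at most $\rho$. Since $m\le H\rho\le m+1$,

$$\mathbb E[\Lambda\Lambda']\le H\rho-H^2(\rho-\rho')^2/16\le-1 .$$

Let $N$ count the $X_i$ equal to $1$. It is binomial with mean at most $m+1$, so each of its moments stays bounded. Moreover $|\Lambda|,|\Lambda'|\le N+m+1$. By (6),

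$$\frac{\bar f(x\boldsymbol X)-\bar f(xu\mathbf 1)}{Q(x)}=\Lambda+O\big(Q(x)(N+m+1)^2\big),$$

and similarly for $x'$. Applying (5) to $f(x\,\cdot)$ and $f(x'\,\cdot)$ gives $\liminf\mathbb E[\Lambda\Lambda']\ge0$. This contradiction proves the claim.

Put $\kappa(t)=-\log Q(e^{-t})$. By the claim, $\kappa(t+a)-\kappa(t)$ converges as $t\to\infty$, uniformly in $a\ge0$. The limit is additive and nonnegative, so it equals $\alpha a$ for some $\alpha\ge0$. By uniformity, $\kappa(t)-\alpha t$ satisfies the Cauchy criterion. Thus $Q(x)\sim cx^\alpha$.

Here $\alpha>0$ because $Q(x)\to0$. Since $Q(x)/x^2\to\mathbb EW^2/2\in(0,\infty]$, we have $\alpha\le2$, with equality exactly when the variance is finite. For $\alpha<2$, the three statements

$$1-\mathbb Ee^{-\lambda W^2}\sim c_1\lambda^{\alpha/2}\ (\lambda\downarrow0),\qquad\mathbb P(|W|\ge t)\sim c_2t^{-\alpha}\ (t\to\infty),\qquad\psi(s)\sim c_3|s|^\alpha\ (s\to0)$$

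are equivalent, with suitable positive constants (Bingham et al., 1987, Corollary 8.1.7 and Theorem 8.1.10). Inequality (5) is invariant under rescaling $W$, so in all cases we may assume $\psi(s)\sim|s|^\alpha$.

*Step 2: a Poisson inequality.* Apply (5) to $f(x\,\cdot)/Q(x)$ and let $x\downarrow0$. By (6),

$$\mathbb E\Big[\sum_i(X_i^\alpha-u^\alpha)\cdot\big(\bar k(\boldsymbol X)-\bar k(u\mathbf 1)\big)\Big]\ge0,\qquad k\in\mathcal F.\tag{7}$$

For $m,\lambda>0$, take $v=1$, $u^\alpha=2m/H$, $q_0=1/2$ and $q=\lambda/H$, and let $H\to\infty$. The fraction of coordinates equal to $u$ tends to $1/2$. The number equal to $1$ converges in law to a Poisson variable $N$ of mean $\lambda$. The first factor in (7) is bounded in $L^2$, so

$$\mathbb E\big[(N-m)\big(k(V_m+W_1+\dots+W_N)-\mathbb Ek(V_{2m})\big)\big]\ge0.\tag{8}$$

Here $V_m$ has characteristic function $e^{-m|s|^\alpha}$, and all variables are independent.

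*Step 3: the case $\alpha=2$.* Now $V_m\sim\mathcal N(0,m\sigma^2)$. Take $m=2$, $\lambda\le1$ and, by approximation, $k=\mathbb I[|\cdot|\ge t]$. Symmetry gives $\mathbb P(|V_2+W|\ge t)\ge\frac12\mathbb P(|W|\ge t)$. Also $\mathbb E(N-2)_+\le\mathbb E\binom N3=\lambda^3/6$. Isolating the term $N=1$ in (8) yields

$$\frac{\lambda}{2e}\,\mathbb P(|W|\ge t)\le\frac{\lambda^3}6+2e^{-t^2/(8\sigma^2)}.$$

The choice $\lambda^3=e^{-t^2/(8\sigma^2)}$ proves (i), since $13e/3<12$.

*Step 4: the case $\alpha<2$.* Take $k(t)=f(m^{-1/\alpha}t)$, and write $s=m^{-1/\alpha}Z$ and $T=|Z|^\alpha$. Using $\mathbb E[(N-m)a^N]=(\lambda a-m)e^{-\lambda(1-a)}$, inequality (8) becomes

$$\mathbb E\big[(m-\lambda)e^{-T}(e^{-T}-e^{-\lambda\psi(s)})\big]\le\mathbb E\big[\lambda\psi(s)e^{-\lambda\psi(s)-T}\big]\le1.$$

Suppose that $|r(t)|/|t|^{3\alpha/2}\to\infty$ as $t\to0$. The function $r$ is even and continuous, so it has a constant sign $\varsigma$ on some set $0<|t|\le s_0$. Take $\lambda=m-\varsigma\sqrt m$ and let $m\to\infty$.

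The event $|s|>s_0$ contributes at most $\sqrt m\,\mathbb P(|Z|>s_0m^{1/\alpha})\to0$ in absolute value to the left side. On its complement, the mean value theorem writes the integrand as

$$e^{-T-T_m}\big(\lambda\sqrt m\,|r(s)|-T\big),$$

where $T_m\ge0$ lies between $T$ and $\lambda\psi(s)$, so that $T_m\to T$. This expression is at least $-1$ and tends almost surely to $+\infty$. Fatou's lemma gives a contradiction, which proves (ii). ∎

### A.2 Covariance

We prove a version of Chebyshev's covariance inequality that tolerates errors, uniformly in the dimension. For $\theta>0$, define

$$\omega_\theta(t)=\frac{\theta t^2}{1+\theta|t|},\qquad D_\theta(\boldsymbol w)=\|\boldsymbol w\|_2+\sum_i\omega_\theta(w_i).$$

The function $\omega_\theta$ is even, convex in $t$ and increasing in $\theta$. It lies between $\frac12\min(|t|,\theta t^2)$ and $\min(|t|,\theta t^2)$. For $a,b\ge1$,

$$\omega_{a\theta}(bt)\le ab^2\omega_\theta(t),\qquad\omega_\theta(s+t)\le2\omega_\theta(s)+2\omega_\theta(t).\tag{9}$$

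We use the following theorem of Montgomery-Smith (1990). Let $\epsilon_j$ be independent uniform signs and $K(\boldsymbol d,t)=\inf\{\|\boldsymbol d'\|_1+t\|\boldsymbol d''\|_2:\boldsymbol d=\boldsymbol d'+\boldsymbol d''\}$. There is an absolute constant $C_*$ such that, for all $\boldsymbol d$ and $t>0$,

$$\mathbb P\Big(\sum_j\epsilon_jd_j\ge K(\boldsymbol d,t)/C_*\Big)\ge C_*^{-1}e^{-C_*t^2}.$$

**Lemma A.2.** *There are absolute constants $c_0,C_0,\gamma_0>0$ with the following property. Let $\boldsymbol w\in\mathbb R^{2H}$ have zero sum, let $D=D_\theta(\boldsymbol w)$, and let $I$ be a uniform $H$-element subset of $\{1,\dots,2H\}$. For $0<\gamma\le\gamma_0$,*

$$\mathbb P\Big(\sum_{i\in I}w_i\ge\gamma D\Big)\ge c_0e^{-C_0\gamma^2\theta D}.$$

*Proof.* Assume $\boldsymbol w\ne0$. For a uniform permutation $\pi$, put $d_j=(w_{\pi(2j-1)}-w_{\pi(2j)})/2$. Then $\sum_Iw_i$ has the law of $\sum_j\epsilon_jd_j$.

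Let $\chi(t)$ be either $t^2$ or $\omega_\theta(t)$. Convexity gives $\sum\chi(d_j)\le\sum\chi(w_i)$. Since $|\mathbb E[d_1\mid\pi(1)]|\ge|w_{\pi(1)}|/2$, Jensen's inequality gives $\mathbb E\sum\chi(d_j)\ge\frac18\sum\chi(w_i)$. Using $\|\boldsymbol d\|_2\ge\|\boldsymbol d\|_2^2/\|\boldsymbol w\|_2$, we obtain $D_\theta(\boldsymbol d)\le D$ and $\mathbb ED_\theta(\boldsymbol d)\ge D/8$. So $D_\theta(\boldsymbol d)\ge D/16$ with probability at least $1/16$.

Work on that event. Let $\gamma_0=1/(32C_*)$, $a=32C_*\gamma\le1$ and $t^2=1+a^2\theta D$. We have $K(\boldsymbol d,t)\ge\langle\boldsymbol d,\boldsymbol b\rangle$ whenever $\|\boldsymbol b\|_\infty\le1$ and $\|\boldsymbol b\|_2\le t$. Both $\boldsymbol b=\boldsymbol d/\|\boldsymbol d\|_2$ and $b_j=a\theta d_j/(1+\theta|d_j|)$ qualify. Averaging the two bounds gives $K(\boldsymbol d,t)\ge aD_\theta(\boldsymbol d)/2\ge C_*\gamma D$. Montgomery-Smith's theorem concludes the proof. ∎

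For nonzero $\boldsymbol y\in[0,\infty)^H$, write $S=S(\boldsymbol y)=\sum y_i$ and $\boldsymbol u=\boldsymbol y/S-\mathbf 1/H$. Note that $\|\boldsymbol u\|_2\le1$ and $D_\theta(\boldsymbol u)\le3$.

**Lemma A.3 (Covariance inequality).** *For each $A\ge1$ there is $\eta>0$ such that the following holds for all $H$. For $k=1,2$, let $F_k:(0,\infty)\to(0,1]$ be $C^1$, and suppose that $e_k(s)=sF_k'(s)/F_k(s)$ satisfies*

$$0<e_k(s)\le Ae_k(t)\quad\text{whenever }1/2\le s/t\le2.$$

*Let $\Xi_k:[0,\infty)^H\to[0,1]$ be measurable and vanish at $0$. Suppose that for $\boldsymbol y\neq0$,*

$$|\log\Xi_k(\boldsymbol y)-\log F_k(S)|\le\eta\,e_k(S)\,D_{e_1(S)+e_2(S)}(\boldsymbol u).\tag{10}$$

*Then $\operatorname{Cov}[\Xi_1(\boldsymbol Y),\Xi_2(\boldsymbol Y)]\ge0$ whenever $Y_1,\dots,Y_H\ge0$ are conditionally i.i.d.*

*Proof.* Put $\gamma=\min\{\gamma_0,1/24,1/(8AC_0)\}$. Choose $n\ge1$ with $c_0n^4\ge4$, and set $\eta=\gamma/(6144A^4n)$.

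*Step 1: effective scales.* On $[S/2,2S]$, the slope of $\log F_k$ against $\log s$ is at least $e_k(S)/A$. By (10), we can write $\Xi_k(\boldsymbol y)=F_k(a_k(\boldsymbol y))$ with

$$|a_k(\boldsymbol y)-S|\le2A\eta S\,D_{e_1(S)+e_2(S)}(\boldsymbol u)\le S/10.\tag{11}$$

Set $a_k(0)=F_k(0)=0$ and $\operatorname{gap}(\boldsymbol y)=|a_1(\boldsymbol y)-a_2(\boldsymbol y)|$. With superscripts $\pm$ denoting positive and negative parts, define

$$\Gamma(\boldsymbol y,\boldsymbol y')=\prod_{k=1}^2\big(\Xi_k(\boldsymbol y)-\Xi_k(\boldsymbol y')\big),\qquad B(\boldsymbol y,\boldsymbol y')=\Gamma^-(\boldsymbol y,\boldsymbol y')\,\mathbb I[\operatorname{gap}(\boldsymbol y)\ge\operatorname{gap}(\boldsymbol y')].$$

For an independent copy $\boldsymbol Y'$, the covariance equals $\frac12\mathbb E\Gamma(\boldsymbol Y,\boldsymbol Y')$, and $\mathbb E\Gamma^-\le2\mathbb EB$ by symmetry. After conditioning, it suffices to prove $2\mathbb EB(\boldsymbol Y,\boldsymbol y')\le\mathbb E\Gamma^+(\boldsymbol Y,\boldsymbol y')$ for a fixed $\boldsymbol y'$ and i.i.d. $Y_i$. We drop $\boldsymbol y'$ from the notation and put $b_k=a_k(\boldsymbol y')$.

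If $B(\boldsymbol y)>0$, the numbers $a_1(\boldsymbol y)-b_1$ and $a_2(\boldsymbol y)-b_2$ have opposite signs. Their absolute values then add up to at most $\operatorname{gap}(\boldsymbol y)+\operatorname{gap}(\boldsymbol y')$. Together with (11), this gives

$$|a_k(\boldsymbol y)-b_k|\le2\operatorname{gap}(\boldsymbol y),\qquad 9/11\le S(\boldsymbol y)/S(\boldsymbol y')\le11/9.\tag{12}$$

*Step 2: doubling the sample.* We borrow the double-sample device of Vapnik and Chervonenkis (1971). Splitting $2H$ i.i.d. variables into random halves gives two independent copies of $\boldsymbol Y$. So the square of the desired inequality follows if, for every fixed $\boldsymbol v\in[0,\infty)^{2H}$,

$$4\,\mathbb E_I\big[B(\boldsymbol v_I)B(\boldsymbol v_{I^c})\big]\le\mathbb E_I\big[\Gamma^+(\boldsymbol v_I)\Gamma^+(\boldsymbol v_{I^c})\big].\tag{13}$$

Call $I$ *bad* if $B(\boldsymbol v_I)B(\boldsymbol v_{I^c})>0$. We may assume that a bad set exists. The hypotheses are invariant under a common rescaling of all arguments, so we may also assume $\sum v_i=2$. Put

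$$w_i=v_i-1/H,\qquad e_k=e_k(1),\qquad\theta=e_1+e_2,\qquad D=D_\theta(\boldsymbol w)\le6,$$

$$\delta=48A^2\eta D,\qquad\tau=\gamma D=128A^2n\delta\le1/4.$$

If $S(\boldsymbol v_I)\in[1/2,3/2]$, the vector $\boldsymbol u$ associated with $\boldsymbol v_I$ has entries $(w_i-\bar w_I)/S(\boldsymbol v_I)$, where $\bar w_I$ is the mean over $I$. By (9) and Jensen's inequality, its dispersion term in (11) is at most $16AD$. Thus

$$|a_k(\boldsymbol v_I)-S(\boldsymbol v_I)|\le\delta\quad\text{if }S(\boldsymbol v_I)\in[1/2,3/2].\tag{14}$$

We will also use that $e_k/(2A)\le(\log F_k)'\le2Ae_k$ on $[1/2,2]$.

*Step 3: bad splits contribute little.* If $I$ is bad, (12) puts the sums of both halves in $[1/2,3/2]$. By (14), both gaps are at most $2\delta$. By (12) again, both halves satisfy $|a_k-b_k|\le4\delta$, and hence $|S-b_k|\le5\delta$. The two sums average to $1$, so $|b_k-1|\le5\delta$. It follows that, for every $I$,

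$$B(\boldsymbol v_I)B(\boldsymbol v_{I^c})\le M:=\prod_{k=1}^2F_k(b_k)^2\big(e^{8Ae_k\delta}-1\big)^2.$$

*Step 4: uneven splits compensate.* Suppose that $S(\boldsymbol v_I)\ge1+\tau$. Then

$$a_k(\boldsymbol v_I)\ge b_k+\tau/2,\qquad a_k(\boldsymbol v_{I^c})\le b_k-\tau/2.$$

This follows from (14) when $S(\boldsymbol v_I)\le3/2$, and from the bound $S/10$ in (11) otherwise. Put $x_k=e_k\tau/(16A)=n\cdot8Ae_k\delta$. The lower bound on $(\log F_k)'$ gives

$$\Gamma^+(\boldsymbol v_I)\Gamma^+(\boldsymbol v_{I^c})\ge\prod_{k=1}^2F_k(b_k)^2(e^{4x_k}-1)(1-e^{-4x_k})\ge n^4e^{\theta\gamma D/(8A)}M.$$

The last step uses $(e^{4x}-1)(1-e^{-4x})\ge e^{2x}(e^x-1)^2$ and $e^{nx}-1\ge n(e^x-1)$ for $x\ge0$.

By Lemma A.2, such a split has probability at least $c_0e^{-C_0\gamma^2\theta D}\ge c_0e^{-\theta\gamma D/(8A)}$. The right side of (13) is therefore at least $c_0n^4M\ge4M$. ∎

### A.3 Dependence

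First-layer units are independent. For $\ell\ge2$, the coordinates of $\boldsymbol h^{(\ell-1)}$ are i.i.d. given $\boldsymbol h^{(\ell-2)}$. By (4), a prior is therefore sign-preserving if every pair $\xi_{z_1},\xi_{z_2}$ satisfies Lemma A.3 in the variables $y_i=|x_i|^\alpha$. For Theorem 2.2, where $\alpha=2$, we need a derivative estimate.

**Lemma A.4.** *Let $U$ be symmetric with $\mathbb Ee^{U^2}\le2$, and put $T_yf(t)=\mathbb Ef(t+\varepsilon\sqrt y\,U)$. Let $j\in\{1,2\}$ and $\varepsilon,b,L>0$. Suppose that $f$ and $G>0$ are smooth, with $|G'|\le LG$ and $|f^{(i)}|\le bL^iG$ for $1\le i\le2j$. Then, with an absolute constant $C$,*

$$|\partial_y^jT_yf|\le Cb(\varepsilon L)^{2j}\,T_yG\qquad(y>0).$$

*Proof.* By translation and scaling, take $t=0$ and $b=L=\varepsilon=1$. Put $x=\sqrt y$, $\Psi(x)=\mathbb Ef(xU)$ and $M(x)=\mathbb EG(xU)$. Since $\mathbb E|U|\le1$, Jensen's inequality gives $M(x)\ge G(0)e^{-x}$. Since $\Psi$ is even,

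$$2\partial_y\Psi=\frac{\Psi'}x=\int_0^1\Psi''(ax)\,da,\qquad4\partial_y^2\Psi=\frac{\Psi''}{x^2}-\frac{\Psi'}{x^3}=\int_0^1\!\!\int_0^1a^2\Psi^{(4)}(aa'x)\,da\,da'.$$

If $x\le1$, use the integrals and the bound $|\Psi^{(i)}|\le G(0)\,\mathbb E[|U|^ie^{|U|}]\le CM(x)$ on $[0,1]$.

If $x\ge1$, then $x|U|+x\le U^2/2$ on the event $|U|>4x$. Splitting on this event gives

$$|\Psi^{(i)}(x)|\le\mathbb E\big[|U|^iG(xU)\big]\le(4x)^iM(x)+G(0)e^{-x}\,\mathbb E\big[|U|^ie^{U^2/2}\big]\le Cx^iM(x).$$

Insert this into the middle expressions above. ∎

**Proof of Theorem 2.2.** All constants in this proof are absolute, and $\varepsilon\le1$. Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and survival function. For $\zeta>0$, put

$$G(t)=\mathbb P(|Z+t|\ge\zeta),\qquad P_\zeta(\boldsymbol y)=\mathbb EG\Big(\varepsilon\sum_i\sqrt{y_i}\,U_i\Big).$$

With $y_i=x_i^2$, we have $\xi_z(\boldsymbol x)=P_{z/\sqrt S}(\boldsymbol y/S)$. We compare this with $F(s)=P_{z/\sqrt s}(\mathbf 1/H)$.

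*Step 1: growth of $F$.* Put $R=\varepsilon H^{-1/2}\sum U_i$ and $\zeta=z/\sqrt s$. Then

$$e(s):=\frac{sF'(s)}{F(s)}=\frac\zeta2\cdot\frac{\mathbb E\varphi(\zeta-R)}{\mathbb E\bar\Phi(\zeta-R)}.$$

The hazard rate $m=\varphi/\bar\Phi$ is increasing, and $m(t)\asymp1+|t|$ for $t\ge-1/2$. By symmetry,

$$\mathbb E\varphi(\zeta-R)\le\mathbb E\varphi(\zeta-|R|)\le2m(\zeta)\,\mathbb E\bar\Phi(\zeta-R).$$

In the other direction, Chernoff's bound gives $\mathbb P(R>t)\le e^{-ct^2/\varepsilon^2}$. Since $\bar\Phi(\zeta)\ge\varphi(1+\zeta)$, for small $\varepsilon$ and all $\zeta>0$ we have

$$\mathbb P\big(R>(1+\zeta)/2\big)\le\tfrac14\bar\Phi(\zeta)\le\tfrac12\mathbb E\bar\Phi(\zeta-R).$$

Hence $\mathbb E\varphi(\zeta-R)\ge\frac12m((\zeta-1)/2)\,\mathbb E\bar\Phi(\zeta-R)$. So $e(s)\asymp\zeta(1+\zeta)$, and the first condition of Lemma A.3 holds with an absolute $A$.

*Step 2: derivatives.* We claim that

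$$|G^{(i)}|\le C\zeta(1+\zeta)^{i-1}G,\qquad1\le i\le4.$$

Indeed, $G^{(i)}(t)=\varphi^{(i-1)}(t-\zeta)-\varphi^{(i-1)}(t+\zeta)$. For $\zeta\le1$, this is $O(\zeta)$ while $G\ge\bar\Phi(1)$. For $\zeta\ge1$, put $a=(\zeta-|t|)_+\le\zeta$. Both arguments have modulus at least $a$, so $|G^{(i)}(t)|\le C(1+a)^i\bar\Phi(a)$, while $G(t)\ge\bar\Phi(a)$. This proves the claim.

Thus Lemma A.4 applies with $f=G$, $L=C(1+\zeta)$ and $b=\zeta/(1+\zeta)$. Its hypotheses are preserved when both functions are averaged over the same translations. Therefore

$$|\partial_iP_\zeta|\le Cb(\varepsilon L)^2P_\zeta,\qquad|\partial_i\partial_jP_\zeta|\le Cb(\varepsilon L)^4P_\zeta.$$

For $i\ne j$, the second bound takes two applications. First apply the lemma to $f=G'$ and $f=G''$. This verifies its first-order hypotheses for the pair $(\partial_yT_yG,\,T_yG)$, with $Cb(\varepsilon L)^2$ in place of $b$. Then apply it to that pair.

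*Step 3: comparison with equal coordinates.* The function $\Lambda=\log P_\zeta$ has first derivatives bounded by $C\varepsilon bL^2$ and second derivatives bounded by $C\varepsilon bL^4$. It is symmetric, so $\partial_i\Lambda=\partial_j\Lambda$ where $y_i=y_j$. Moving $y_i$ and $y_j$ to their midpoint gives

$$|\partial_i\Lambda-\partial_j\Lambda|\le C\varepsilon bL^2\min(1,L^2|y_i-y_j|).$$

As $\sum u_i=0$, the derivative of $\Lambda$ along $\mathbf 1/H+t\boldsymbol u$, $0\le t<1$, equals $\frac1{2H}\sum_{i,j}(u_i-u_j)(\partial_i\Lambda-\partial_j\Lambda)$. Take $\zeta=z/\sqrt S$, integrate, and use (9):

$$|\log\xi_z(\boldsymbol x)-\log F(S)|\le C\varepsilon bL^2\sum_i\omega_{L^2}(u_i).$$

By Step 1, $bL^2\asymp e(S)$ and $L^2\le C(1+e(S))$. Also $\omega_{1+\theta}(t)\le t^2+\omega_\theta(t)$ and $\|\boldsymbol u\|_2\le1$. So the right side is at most $C\varepsilon\,e(S)D_{e(S)}(\boldsymbol u)$. This implies (10) once $\varepsilon$ is below an absolute constant. ∎

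**Proof of Theorem 2.3.** Constants now depend only on $\alpha$ and $\beta$. For $v\ge0$, let

$$p_v(x)=\frac1\pi\operatorname{Re}\int_0^\infty e^{i|x|s-s^\alpha-vs^\beta}\,ds.$$

Differentiation gives $|\partial_vp_v|\le C$. Rotate the contour to $\arg s=\pi/(4\max(1,\beta))$; throughout this sector, $s^\alpha$ and $s^\beta$ have positive real parts. This gives $|\partial_vp_v(x)|\le C|x|^{-1-\beta}$.

The stable density satisfies $p_0(x)\asymp(1+|x|)^{-1-\alpha}$ (Blumenthal and Getoor, 1960). Hence $|\partial_vp_v|\le Cp_0$, and $p_0/2\le p_v\le2p_0$ for $0\le v\le\varepsilon$ if $\varepsilon$ is small. By Fourier inversion, $p_v$ is a probability density with characteristic function $\exp(-|s|^\alpha-v|s|^\beta)$.

If $\beta<3\alpha/2$, the prior has infinite variance and $r(s)\sim\varepsilon|s|^\beta$. By Theorem 2.1, it is not sign-preserving.

Now let $\kappa=\beta/\alpha\ge3/2$ and $P(\zeta,v)=\int_{|x|\ge\zeta}p_v=1-\int_{|x|<\zeta}p_v$. The bounds above give

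$$-\zeta\,\partial_\zeta\log P\asymp\min(1,\zeta),\qquad|\partial_v\log P|\le C\min(1,\zeta).$$

With $y_i=|x_i|^\alpha$ and $t_i=y_i/S$, we have $\xi_z(\boldsymbol x)=P(zS^{-1/\alpha},\varepsilon\sum t_i^\kappa)$. Take $F(s)=P(zs^{-1/\alpha},\varepsilon H^{1-\kappa})$. Then $e(s)=sF'(s)/F(s)\asymp\min(1,zs^{-1/\alpha})$, so the first condition of Lemma A.3 holds. By convexity and the Cauchy–Schwarz inequality,

$$0\le\sum_it_i^\kappa-H^{1-\kappa}\le\kappa\sum_it_i^{\kappa-1}u_i\le\kappa\|\boldsymbol u\|_2\Big(\sum_it_i^{2\kappa-2}\Big)^{1/2}\le\kappa\|\boldsymbol u\|_2,$$

where the last step uses $2\kappa-2\ge1$. Therefore $|\log\xi_z(\boldsymbol x)-\log F(S)|\le C\varepsilon\,e(S)\|\boldsymbol u\|_2$, which gives (10) for small $\varepsilon$. ∎

### A.4 Corollaries

**Proof of Corollary 2.1.** If $U$ is sub-Gaussian, rescale it and apply Theorem 2.2.

Conversely, suppose that $U$ is not sub-Gaussian and that $Z+\varepsilon U$ is sign-preserving for all small $\varepsilon>0$. These priors are not sub-Gaussian, so they fall under case (ii) of Theorem 2.1. They share one index $\alpha<2$, determined by the characteristic function of $U$.

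Each of them satisfies (7). Letting $\varepsilon\to0$ shows that Gaussian weights satisfy (7) with this $\alpha$. Take $u=1$ and $k(t)=\min(t^2,M)$, and let $M\to\infty$:

$$\mathbb E\Big[\sum_i(X_i^\alpha-1)\sum_j(X_j^2-1)\Big]\ge0.$$

Choose $q_0=1/2$ and $q=1/(v^2-1)$. For large $v$, we have $\mathbb EX_1^\alpha<1<\mathbb EX_1^2$. The expectation above is then negative for large $H$, a contradiction. ∎
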